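# The price of assorted modes in the Multimode Set Covering Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper compares the instances of the *Multi-Mode Set Covering Problem* whose modes are identical with those whose modes differ. We prove that an instance with $k$ modes, each having at most $r$ distinct columns, is feasible whenever each mode, taken alone, could be replicated $k+50r$ times within the same capacities. This margin does not depend on the number of modes, on the number of columns or on the capacities. The best possible margin is $\Omega(r/\log r)$, and as a function of the number $n$ of rows it is $2^{\Theta(n)}$. The same proof gives each of $k$ agents her 1-out-of-$(k+50r)$ maximin share, for all monotone valuations under which each agent distinguishes at most $r$ types of goods, not necessarily the same as the other agents. In that setting the linear dependence on $r$ is optimal. The results concern existence: no polynomial algorithm is claimed.

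## 1 Introduction.

Given a set $I$ of $n\ge1$ rows, a set $J$ of columns and a set $M$ of $k$ modes, the *Multi-Mode Set Covering Problem* (*MM-SCP*) of Colombo, Cordone and Lulli [11] asks for one cover of the rows in each mode, with a limit on the number of covers that may share a column. Let $a_{ijm}=1$ if column $j$ covers row $i$ in mode $m$, and $a_{ijm}=0$ otherwise. Let the positive integer $b_j$ be the capacity of column $j$. A linear cost is minimized subject to

$$\sum_{j\in J}a_{ijm}x_{jm}\ge 1\qquad i\in I,\ m\in M\tag{1a}$$

$$\sum_{m\in M}x_{jm}\le b_j\qquad j\in J\tag{1b}$$

$$x_{jm}\in\{0,1\}\qquad j\in J,\ m\in M\tag{1c}$$

We are concerned with the feasibility of these constraints, which is $\mathcal{NP}$-complete already for two modes [11].

The benchmark of [11] is divided into *uniform mode* instances, in which $a_{ijm}$ does not depend on $m$, and *assorted mode* instances, in which it does. The distinction serves there to compare algorithms, but it also suggests a structural question. Let $\nu_m$ be the largest number of replicas of mode $m$ that form a feasible uniform instance with the given capacities. If $\nu_m\ge k$ for all $m$, then each mode could coexist with $k-1$ replicas of itself. *Can the $k$ different modes coexist with each other?*

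They cannot in general. Arrange columns of unit capacity in a large square grid, and let one mode require a full horizontal line and another a full vertical line. Each mode has many disjoint covers, but the pair is unfeasible. We therefore ask for the smallest integer $s\ge0$ such that

$$\nu_m\ge k+s\quad\text{for all } m\in M\tag{2}$$

guarantees feasibility throughout a class of instances. We call it the *price of assortment* of the class.

Two columns have the same *type* in mode $m$ if they cover the same rows in that mode. Let $\sigma(r)$ be the price of assortment of the instances with at most $r$ types in each mode, and $\rho(n)$ that of the instances with at most $n$ rows. Neither class restricts the number of modes, the number of columns or the capacities, so it is not evident that these prices are finite. We prove that

$$\Omega\left(\frac r{\log r}\right)\le\sigma(r)\le 50\,r,\qquad\qquad \Omega\left(\frac{2^{n/4}}{n^{1/4}}\right)\le\rho(n)\le 50\cdot 2^n .\tag{3}$$

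### Taxonomy

When all modes partition the columns into the *same* $r$ types, there are only $r$ linking constraints. A basic solution of the relaxation which mixes the covers of each mode then has at most $r$ fractional modes. This is the classical Shapley–Folkman phenomenon [19]. In our setting every mode has its own partition, and the common refinement can have $r^k$ classes. The core of this paper is that $O(r)$ fractional modes can be reached nevertheless.

With unit capacities, constraints (1) describe the *list colouring* of a complete $k$-partite graph, with modes as parts, rows as vertices and columns as colours. That literature asks how many columns per row guarantee feasibility in the worst case [13, 3, 15]. In particular, Alon's bound [3] shows that $\nu_m\ge ck\log n$ is sufficient, for an absolute constant $c$ and $n\ge2$. Condition (2) instead compares an instance with its own modes, and (3) replaces the logarithmic factor by an additive term.

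Disjoint covers of $\ell$ columns each form a matching in an $\ell$-uniform hypergraph, and a full *rainbow matching* is a feasible solution. It exists if the $k$ matchings have size $k+o(k)$ when $\ell=2$ [12], and size $(\ell+1)k/2+o(k)$ for fixed $\ell\ge3$ [7]. For $\ell\ge3$, a margin of order $k^{1-1/\ell}$ can be necessary [7], so bounding the size of the covers does not give a margin independent of $k$. Our lower bounds adapt the constructions of [1, 18, 7].

### Applications

**Sensor networks.** In an application listed in [11], $k$ operators need disjoint sets of sites. Suppose that each operator distinguishes at most $r$ kinds of sites, according to which of its clients they reach. Then a joint deployment exists as soon as each operator, working alone, can exhibit $k+50r$ disjoint deployments.

**Fair division.** The *1-out-of-$\nu$ maximin share* of an agent is the largest value she can secure by partitioning the goods into $\nu$ bundles and receiving the worst one. Budish [9] obtained a guarantee with $\nu=k+1$ for $k$ agents, allowing some goods to be over-allocated. Without over-allocation, $\nu=4\lceil k/3\rceil$ is achievable for additive valuations [2], while the grid above rules out every $\nu$ for general monotone valuations. We obtain $\nu=k+50r$ for monotone valuations with at most $r$ agent-specific types of goods.

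### Structure of the paper

Section 2 proves the lower bounds and restates the problem in terms of types and bundles. Section 3 describes the rounding procedure which yields the upper bound. Section 4 derives (3) and the result on maximin shares, and Section 5 lists what remains open.

## 2 Lower bounds and problem properties

We first show that few rows suffice to force a large margin. The construction takes disjoint copies of a system of perfect matchings with no rainbow perfect matching, as in [18, 7], and encodes each matching with a logarithmic number of rows.

**Theorem 1** *The price of assortment satisfies $\rho(n)=\Omega(2^{n/4}/n^{1/4})$, even if all capacities are equal to 1.*

**Proof.** Since $\rho$ is nondecreasing, we can assume $n=4h+3$ with $h\ge3$. Set

$$g=\left\lfloor \binom{2h}{h}^{1/2}\right\rfloor,\qquad R=\lfloor g/3\rfloor,\qquad \nu=R(2g+1),\qquad k=\nu-\lceil R/4\rceil+1 ,$$

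so that $k\le\nu\le g^2\le\binom{2h}h$. There are $3\nu$ columns of capacity 1, divided into $R$ identical groups. Each group consists of $2g+1$ disjoint *original triples*: a special triple $\{o_1,o_2,o_3\}$, $g$ left triples $x=\{x_1,x_2,x_3\}$ and $g$ right triples $y=\{y_1,y_2,y_3\}$.

The modes are $k$ distinct pairs $(x,y)$ of a left and a right index. In every group, mode $(x,y)$ replaces the special triple, $x$ and $y$ by the three *mixed triples* $\{o_i,x_i,y_i\}$, $i=1,2,3$, and keeps the other original triples. This partitions the columns into $\nu$ *designated triples* of the mode.

The rows are three control rows and two copies $H'$, $H''$ of $\{1,\dots,2h\}$. In each mode, order the columns of every designated triple $\tau$ arbitrarily, and assign distinct $h$-element subsets $L_\tau\subseteq\{1,\dots,2h\}$ to these triples. Then:

- the first column of $\tau$ covers control row 1 and $L_\tau$ in $H'$;
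- the second covers control row 2, the complement of $L_\tau$ in $H'$, and $L_\tau$ in $H''$;
- the third covers control row 3 and the complement of $L_\tau$ in $H''$.

Every designated triple is a cover, hence $\nu_m\ge\nu$. Due to the control rows, every cover has at least three columns. A cover with exactly three consists of the first column of some $\tau_1$, the second of some $\tau_2$ and the third of some $\tau_3$. Covering $H'$ and $H''$ requires $L_{\tau_3}\subseteq L_{\tau_2}\subseteq L_{\tau_1}$, so that $\tau_1=\tau_2=\tau_3$.

Suppose that the instance has a feasible solution, in which $e$ modes use four or more columns. Counting the columns gives $3k+e\le3\nu$. The other $k-e$ modes use designated triples.

No group contains $2g+1$ of these triples. Otherwise, they would partition the group. Exactly three of them would be mixed, one through each $o_i$, and they would be used by three different modes. The remaining ones would be original, so the union of the three mixed triples would be a union of original triples. This forces the three modes to have the same $x$ and the same $y$, a contradiction.

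Therefore $k-e\le\nu-R$, and $R\le\nu-k+e\le4(\nu-k)<R$. The instance is thus unfeasible, and $\rho(n)\ge\lceil R/4\rceil=\Omega(2^h/h^{1/4})$. ■

If only the number of types is bounded, the construction of Aharoni, Charbit and Howard [1], as described in [7], applies almost directly.

**Proposition 1** *The price of assortment satisfies $\sigma(r)=\Omega(r/\log r)$, even if all capacities are equal to 1.*

**Proof.** Let $k=R+1$ and $\ell=\lceil\log_2k\rceil+1$. The columns form $R$ disjoint copies of $\{1,\dots,\ell\}\times\{0,1\}$, called blocks. Assign to the modes distinct vectors $w^m\in\{0,1\}^\ell$ with first coordinate 0. Mode $m$ splits each block into two *halves*: $\{(i,w^m_i):1\le i\le\ell\}$ and its complement. No two of the vectors are equal or complementary, so two halves of the same block intersect whenever they belong to different modes.

Mode $m$ has one row for each way of choosing one column from each of its $2R$ halves, and the row is covered by the chosen columns. A set of columns is then a cover if and only if it contains a half. Hence $\nu_m\ge2R=k+R-1$. However, each block can serve only one of the $R+1$ modes, so the instance is unfeasible. There are $2\ell R=O(R\log R)$ columns, and $\sigma(2\ell R)\ge R$. The claim follows because $\sigma$ is nondecreasing. ■

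The upper bound uses only the fact that columns of the same type are interchangeable. We accordingly define a *bundle system* with parameters $(k,r,\nu)$ as a finite set $E$ of items together with, for each of $k$ modes $m$:

- a partition $\mathcal T_m$ of $E$ into at most $r$ nonempty *types*;
- a list of $\nu$ pairwise disjoint subsets of $E$, the *bundles* of the mode.

A set $X\subseteq E$ is a *copy* of a bundle $S$ of mode $m$ if $|X\cap T|=|S\cap T|$ for all $T\in\mathcal T_m$. An *allocation* is a family of pairwise disjoint sets $X_m$, one for each mode, such that $X_m$ is a copy of a bundle of mode $m$. A bundle may contain many items of the same type.

**Remark 1** *For all $k\ge2$ and $r\ge3$, some bundle system with parameters $(k,r,k+r-3)$ has no allocation.*

**Proof.** Let $E$ consist of the grid $\{1,\dots,r-1\}^k$ and a set $Z$ of $k-2$ further items. The types of mode $m$ are the $r-1$ slices obtained by fixing coordinate $m$, and $Z$ if it is nonempty. Its bundles are these slices and the singletons of $Z$. The only copy of a slice is the slice itself. At least two modes must receive slices, and slices of different modes intersect. ■

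## 3 A rounding procedure for the Multimode Set Covering Problem

This section proves the main result.

**Theorem 2** *Every bundle system with parameters $(k,r,\nu)$ and $\nu\ge k+50r$ has an allocation.*

We proceed from the general scheme to the details. Each bundle is represented by a matrix, in such a way that a selection of bundles can be allocated if the sum of their matrices has no eigenvalue above 1 (Section 3.1). A fractional selection with this property is easy to find, and we make it integral on all but fewer than $4r$ modes (Section 3.2). A theorem of Kadison–Singer type serves the remaining modes (Section 3.3).

A mode with an empty bundle can receive it and be removed, so we assume that all bundles are nonempty. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite, and $\lambda_{\max}(A)$ is the largest eigenvalue of $A$. Norms are Euclidean for vectors and spectral for matrices.

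### 3.1 A spectral test for feasibility

For a nonempty $T\subseteq E$ with incidence vector $\mathbf 1_T$, let $\Pi_T=\mathbf 1_T\mathbf 1_T^\top/|T|$. The matrices $\Pi_T$, for $T\in\mathcal T_m$, are mutually orthogonal projections of rank one. Their sum $\Pi_m$ is an orthogonal projection of trace at most $r$.

We index the bundles of all modes by $p$. If $S_p$ is a bundle of mode $m$, we set

$$s_{pT}=\frac{|S_p\cap T|}{|T|},\qquad\qquad A_p=\sum_{T\in\mathcal T_m}s_{pT}\,\Pi_T .$$

Both $A_p$ and $A_p^2=\sum_Ts_{pT}^2\Pi_T$ are positive semidefinite *and have nonnegative entries*. The bundles of a mode are disjoint, so that

$$\sum_{p\text{ of mode }m}s_{pT}\le1\quad(T\in\mathcal T_m),\qquad\qquad\sum_{p\text{ of mode }m}A_p\preceq\Pi_m .\tag{4}$$

**Proposition 2** *(Spectral test) Select one bundle $p(m)$ for each mode $m$. If $\lambda_{\max}\big(\sum_mA_{p(m)}\big)\le1$, then the selected bundles have pairwise disjoint copies.*

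**Proof.** For each mode $m$ and each $T\in\mathcal T_m$, create $|S_{p(m)}\cap T|$ requests, each of which accepts any item of $T$. We must match all requests to distinct items. Take any set of requests, and let $U$ be the union of their types. Their number is at most

$$\sum_m\sum_{\substack{T\in\mathcal T_m\\T\subseteq U}}|S_{p(m)}\cap T|\ \le\ \sum_m\sum_{T\in\mathcal T_m}|S_{p(m)}\cap T|\,\frac{|T\cap U|^2}{|T|^2}\ =\ \mathbf 1_U^\top\Big(\sum_mA_{p(m)}\Big)\mathbf 1_U\ \le\ |U| .$$

Hall's theorem provides the matching. ■

### 3.2 Rounding almost all the modes

As in the method of Beck and Fiala [5], we look for a direction along which a fractional point can move both ways. An eigenvalue constraint is curved, and we pay for its curvature with a concave term that vanishes at integral points. Concave terms of this kind, and the choice of a direction by averaging, are familiar in discrepancy minimization [4, 17]. What is specific here is that the matrices have nonnegative entries. By the Perron–Frobenius theorem, only one eigenvector has to be protected, and this takes $O(r)$ linear equations.

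**Proposition 3** *(Partial rounding) Let $\nu'=\nu-40r>0$, and let $\mu$ satisfy $\mu\ge4/5$ and $\mu>k/\nu'$. One can select a bundle for each mode, except for fewer than $4r$ modes, so that the sum of the selected matrices has largest eigenvalue at most $\mu$.*

**Proof.** The proof has five steps.

**Discarding the heavy bundles.** For each mode $m$ and each $T\in\mathcal T_m$, mark the 40 bundles of the mode with the largest $s_{pT}$, breaking ties arbitrarily. Keep a set $P_m$ of exactly $\nu'$ unmarked bundles, and let $P=\bigcup_mP_m$.

Fix $T\in\mathcal T_m$ and let $\alpha=\max_{p\in P_m}s_{pT}$. Each bundle marked for $T$ has $s_{pT}\ge\alpha$, so (4) gives $\alpha\le\sum_{p\in P_m}s_{pT}\le1-40\alpha$. Hence $\alpha\le1/41$, and

$$\sum_{p\in P_m}\big(s_{pT}+40s_{pT}^2\big)\le(1+40\alpha)(1-40\alpha)\le1 .$$

Consequently,

$$\|A_p\|\le\frac1{41}\quad(p\in P),\qquad\qquad\sum_{p\in P_m}\big(A_p+40A_p^2\big)\preceq\Pi_m .\tag{5}$$

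**The relaxation.** Let $\varepsilon=\mu-k/\nu'>0$. For $z\in[0,1]^P$, define

$$W(z)=\varepsilon\,\Pi_E+\sum_{p\in P}\Big(z_pA_p+40\,z_p(1-z_p)A_p^2\Big),\qquad\theta(z)=\sum_{p\in P}z_p\operatorname{tr}\big(A_p+40A_p^2\big),$$

where $\Pi_E=\mathbf 1_E\mathbf 1_E^\top/|E|$. The function $\theta$ is linear. Let $K$ be the compact set of the points $z\in[0,1]^P$ such that

$$\sum_{p\in P_m}z_p=1\ \text{ for every mode } m,\qquad\theta(z)\le\frac{rk}{\nu'},\qquad\lambda_{\max}(W(z))\le\mu .$$

By (5), the point with all coordinates equal to $1/\nu'$ belongs to $K$. Choose $z\in K$ maximizing $\sum_pz_p^2$. By strict convexity, $z$ is not the midpoint of two distinct points of $K$.

Call a mode *integral* if $z_p=1$ for one of its bundles, and *fractional* otherwise. Select the bundles with $z_p=1$. All terms of $W(z)$ are positive semidefinite, so the sum of the selected matrices is $\preceq W(z)$. It remains to show that the number $t$ of fractional modes is smaller than $4r$.

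Suppose that $t\ge4r$. Let $F=\{p\in P:0<z_p<1\}$ and $q=|F|$. Every fractional mode has at least two bundles in $F$, hence $t\le q/2$ and $2r\le q/4$.

**The admissible directions.** Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues of $W(z)$, with orthonormal eigenvectors $u_1,u_2,\dots$ Since $\operatorname{tr}W(z)\le\varepsilon+\theta(z)\le r\mu$, at most $2r-1$ eigenvalues exceed $\mu/2$.

All entries of $W(z)$ are positive, thanks to the term $\varepsilon\Pi_E$. By the Perron–Frobenius theorem, $\lambda_1$ is simple and $u=u_1$ can be taken with positive entries. In particular, $w_p=\|A_pu\|>0$ for every $p\in P$.

For $d\in\mathbb R^F$, extended by zero to $P$, we have the identity

$$W(z+\delta d)=W(z)+\delta D-\delta^2G,\tag{6}$$

where

$$D=\sum_{p\in F}d_pB_p,\qquad B_p=A_p+40(1-2z_p)A_p^2,\qquad G=40\sum_{p\in F}d_p^2A_p^2 .$$

Let $V$ be the subspace of the vectors $d\in\mathbb R^F$ satisfying:

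- (a) $\sum_{p\in P_m}d_p=0$ for every fractional mode $m$;
- (b) $\theta(d)=0$;
- (c) $u_i^\top Du=0$ for every $i$ with $\lambda_i>\mu/2$.

These are at most $t+2r$ homogeneous linear equations, so $\dim V\ge q/4$.

**Choosing a direction.** By (5), $\|B_pu\|\le(1+40/41)\,w_p<2w_p$. Equip $\mathbb R^F$ with the inner product $\sum_pw_p^2d_pd'_p$. With respect to it, the linear map $d\mapsto Du$ has squared Hilbert–Schmidt norm

$$\sum_{p\in F}\frac{\|B_pu\|^2}{w_p^2}<4q .$$

The sum of $\|Du\|^2$ over an orthonormal basis of $V$ is therefore smaller than $4q$. This basis has at least $q/4$ elements, so one of them satisfies

$$\sum_{p\in F}w_p^2d_p^2=1,\qquad\qquad\|Du\|^2<16 .\tag{7}$$

Fix this $d$, and note that $u^\top Gu=40\sum_pd_p^2w_p^2=40$.

**Moving both ways.** We claim that $z+\delta d\in K$ whenever $|\delta|$ is small. By the definition of $F$ and by (a) and (b), only the eigenvalue constraint has to be checked. If $\lambda_1<\mu$, it holds by continuity.

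Suppose that $\lambda_1=\mu$. The second-order expansion of a simple eigenvalue [14, Chapter II], applied to (6), reads

$$\lambda_{\max}(W(z+\delta d))=\mu+\delta\,u^\top Du+\delta^2\left(\sum_{i\ge2}\frac{(u_i^\top Du)^2}{\mu-\lambda_i}-u^\top Gu\right)+O(|\delta|^3).$$

By (c), the linear term vanishes, and so does every term of the sum with $\lambda_i>\mu/2$. The other denominators are at least $\mu/2\ge2/5$. By (7), the coefficient of $\delta^2$ is at most

$$\frac52\,\|Du\|^2-40<0 .$$

This proves the claim. Thus $z$ is the midpoint of two distinct points of $K$, a contradiction. ■

### 3.3 Completing the solution

We use the following extension of the theorem of Marcus, Spielman and Srivastava [16] from rank one to arbitrary rank. It is due to Cohen [10] and Brändén [8]; see also [6].

**Theorem 3** *([10, 8]) Let $Y_1,\dots,Y_t$ be independent random positive semidefinite matrices of the same size, each taking finitely many values. Suppose that $\lambda_{\max}(\sum_i\mathbb E\,Y_i)\le1$ and that $\mathbb E\operatorname{tr}Y_i\le\eta$ for all $i$. Then $\lambda_{\max}(\sum_iY_i)\le(1+\sqrt\eta)^2$ with positive probability.*

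The theorem is often stated with $\sum_i\mathbb E\,Y_i$ equal to the identity. The above form follows by adding deterministic matrices of trace at most $\eta$.

**Proposition 4** *(Few modes) For any $t\ge1$ of the modes, one can select one bundle each so that the sum of the selected matrices has largest eigenvalue at most $(\sqrt t+\sqrt r)^2/\nu$.*

**Proof.** Let each of these modes $m$ independently draw $p(m)$ uniformly from all its $\nu$ bundles, and set $Y_m=(\nu/t)A_{p(m)}$. By (4), $\mathbb E\,Y_m\preceq\Pi_m/t$. Theorem 3 applies with $\eta=r/t$, and multiplying its bound by $t/\nu$ gives the claim. ■

**Proof of Theorem 2.** Let $\mu=1-9r/\nu$ and $\nu'=\nu-40r$. Since $\nu>50r$, we have $\mu>4/5$. Since $k\le\nu'-9r$, we also have

$$\frac k{\nu'}\le1-\frac{9r}{\nu'}<\mu .$$

Proposition 3 selects bundles for all but $t<4r$ modes, with largest eigenvalue at most $\mu$. If $t\ge1$, Proposition 4 selects bundles for these $t$ modes, with largest eigenvalue at most $(\sqrt{4r}+\sqrt r)^2/\nu=9r/\nu$. The sum of all selected matrices has largest eigenvalue at most $\mu+9r/\nu=1$, and Proposition 2 gives the allocation. ■

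Theorem 3 is needed only to make the margin linear in $r$. Without it, each remaining mode can take its bundle of smallest trace, which is at most $r/\nu$ by (4). The same argument with $\mu=1-4r^2/\nu$ then works for $\nu\ge k+40r+20r^2$.

## 4 Consequences

**Corollary 1** *Consider an* MM-SCP *instance with $k$ modes, arbitrary positive integer capacities and at most $r$ types of columns in each mode. If $\nu_m\ge k+50r$ for all modes $m$, the instance is feasible. Hence the bounds (3) hold, and $\rho(n)=2^{\Theta(n)}$.*

**Proof.** Replace each column $j$ by $b_j$ items, which inherit its type in every mode. Mode $m$ has $\nu=k+50r$ covers that together use each column $j$ at most $b_j$ times, so they can be represented by $\nu$ disjoint bundles. Theorem 2 gives an allocation $(X_m)$.

Set $x_{jm}=1$ if and only if $X_m$ contains an item of column $j$. A copy of a bundle covers the same rows as the bundle, which gives (1a). The sets $X_m$ are disjoint, which gives (1b). Thus $\sigma(r)\le50r$.

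A mode with $n$ rows has at most $2^n$ types, so $\rho(n)\le50\cdot2^n$. The lower bounds are Proposition 1 and Theorem 1. ■

**Corollary 2** *Let $k$ agents have monotone valuations $v_m$ on a finite set of indivisible goods. Suppose that each agent $m$ has her own partition of the goods into at most $r$ types, and that $v_m(X)$ depends only on the number of goods of each of these types in $X$. Then the goods can be divided so that every agent receives at least her 1-out-of-$(k+50r)$ maximin share. For all $k\ge2$ and $r\ge3$, the statement fails if $50r$ is replaced by $r-3$.*

**Proof.** Take as bundles of agent $m$ the parts of a partition attaining her share. A copy of a bundle has the same value as the bundle, so Theorem 2 gives each agent at least her share. By monotonicity, the unused goods can be distributed arbitrarily.

For the last claim, take the system of Remark 1. Set $v_m(X)=1$ if $X$ contains a bundle of mode $m$, and $v_m(X)=0$ otherwise. These valuations satisfy the assumptions and every 1-out-of-$(k+r-3)$ share equals 1, but in every division some agent receives value 0. ■

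## 5 Conclusion

We have shown that, for a bounded number of column types per mode, mixing different modes requires only a bounded margin over replicating each of them, however many modes there are. The margin is determined up to a constant factor for bundle systems and maximin shares, and up to a logarithmic factor for the *MM-SCP*. In terms of the number of rows it is exponential, with a base between $2^{1/4}$ and $2$.

We have not closed these gaps, nor bounded the total cost of the solution obtained. It also remains to find such a solution in polynomial time, given the disjoint covers of each mode.
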